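\documentclass[11pt]{amsart}

\usepackage{amsmath, amssymb, amsthm}

\newcommand{\ruleset}[1]{\textsc{#1}}
\newcommand{\cclass}[1]{\ensuremath{\mathrm{#1}}}
\newcommand{\gDistance}[2]{\ruleset{Graph\-Distance}\ensuremath{(#1,#2)}}
\newcommand{\Dist}[1]{\ruleset{Dist}\ensuremath{(#1)}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Np}{\mathcal{N}}
\newcommand{\Pp}{\mathcal{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{openProblem}{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Keeping Your Distance in Single File is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a distance game, two players place pieces on a graph while avoiding certain distances to the pieces already present. Many of these games are \cclass{PSPACE}-hard on general or planar graphs. We ask whether any of them is hard on a path. We construct a finite set of forbidden distances whose impartial game is \cclass{PSPACE}-complete on partially filled paths. In particular, \ruleset{Node-Kayles} is \cclass{PSPACE}-complete on graphs of bounded bandwidth. For another finite set, the game is \cclass{EXPSPACE}-complete on paths filled in a fixed, ultimately periodic pattern, when the length is given in binary. Finally, we construct an infinite but ultimately periodic set of forbidden distances for which the same is true on empty paths.
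\end{abstract}
\maketitle

\section{Introduction}

We first recall distance games and pose our question. We then review what is known about games on narrow boards, state our results, and describe the plan of the reductions and of the paper.

\subsection{Distance Games}

The following family of games, due to Huntemann and Nowakowski, was studied by Burke, Heubach, Huggan, and Huntemann \cite{BHHH}.

\begin{definition}
Let $D$ and $S$ be sets of positive integers. In \gDistance{D}{S}, two players take turns putting a piece of their own colour on an empty vertex of a graph. Pieces of different colours may not be at a distance in $D$, and pieces of the same colour may not be at a distance in $S$. A player who cannot move loses.
\end{definition}

When $D=S$ the colours play no role and the game is impartial. We write \Dist{S} for \gDistance{S}{S}. The game \Dist{\{1\}} is \ruleset{Node-Kayles}, in which a move may be thought of as deleting a vertex together with its neighbours. The sets may be infinite; for instance, \cite{BHHH} describes \ruleset{BiGraph-Node-Kayles} using the odd and the even distances. A set $S$ is \emph{ultimately periodic} if, for some $M\geq1$ and all large $d$, we have $d\in S$ exactly when $d+M\in S$.

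The reductions in \cite{BHHH} put all of the difficulty into the board, and the simplest boards they reach are planar graphs. However, the rules of a distance game can reach past an occupied vertex, so a piece need not cut even a path into independent games. This suggests the question that we answer here.

\begin{quote}
\emph{Does a distance game need a complicated board at all? Is there one fixed distance game that is hard on a path?}
\end{quote}

We identify the path $P_n$ with $\{1,\ldots,n\}$. Two distinct vertices \emph{conflict} if their distance lies in $S$, and are \emph{compatible} otherwise. A position is \emph{legal} if its pieces are pairwise compatible, so that it can be reached from the empty board. An empty vertex is \emph{available} if it is compatible with every piece.

We use the standard theory of impartial games \cite{WW}. A position is an $\Np$-position if the next player wins and a $\Pp$-position otherwise; this is its \emph{outcome}. Its \emph{nimber} is the least non-negative integer that is not the nimber of an option. The nimber is zero exactly for $\Pp$-positions, and the nimber of a disjoint sum is the bitwise sum of the nimbers. By the outcome or nimber of a graph we mean that of \ruleset{Node-Kayles} on it.

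\subsection{Computational Complexity on Narrow Boards}

Schaefer \cite{Schaefer} proved that \ruleset{Node-Kayles} and \ruleset{Snort} are \cclass{PSPACE}-complete. Burke and Hearn \cite{BH} proved hardness of planar \ruleset{Col} and \ruleset{Snort}. In \cite{BHHH}, these results are extended to the games in which one of $D$ and $S$ is $\{1,\ldots,r\}$, with $r\ge2$, and contains the other; planarity is retained when only one of the two sets contains $r$. It is also observed there that distance games can be solved in space polynomial in the size of the board.

On paths, the known results point the other way. For $S=\{1,\ldots,r\}$ the conflicts form an interval graph, so \Dist{S} is solvable in polynomial time by a theorem of Bodlaender and Kratsch \cite{BK}. On empty paths, \Dist{\{1\}} is \ruleset{Dawson's Chess}, whose nimbers are ultimately periodic \cite{GS}. Periodicity has been proved for \ruleset{Node-Kayles} on several other long, thin graphs \cite{Brown}, and Huntemann and Nash \cite{HN} count the positions of several distance games on paths and cycles.

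Some other games are known to be hard on restricted boards. Quantified Boolean formulas remain \cclass{PSPACE}-complete at bounded pathwidth \cite{AO}, but there the order of play is part of the input. Recently \ruleset{Fjords} was shown to be \cclass{PSPACE}-complete on subcubic trees \cite{DK}, and so was \ruleset{Kalah} \cite{DM}, whose pits can hold many stones. Fink \cite{Fink} and Larsson and W\"astlund \cite{LW} embedded computation in impartial games on several heaps. We know of no earlier hardness result for a distance game on paths, or for \ruleset{Node-Kayles} on graphs of bounded bandwidth.

We prove the following.
\begin{itemize}
\item For a certain finite set $S$, the game \Dist{S} is \cclass{PSPACE}-complete on legal positions on paths (Theorem~\ref{thm:pspace}). Hence \ruleset{Node-Kayles} is \cclass{PSPACE}-complete at bounded bandwidth (Corollary~\ref{cor:band}).
\item For a certain finite set $S$ and a fixed, ultimately periodic pattern of pieces, finding the winner from the length of the path, given in binary, is \cclass{EXPSPACE}-complete. When the finite set and the pattern are the input, it is undecidable whether the first player wins for every number of repetitions of the pattern (Theorem~\ref{thm:periodic}).
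\item For a certain infinite, ultimately periodic set $S$, finding the winner of \Dist{S} on the \emph{empty} path $P_n$, with $n$ in binary, is \cclass{EXPSPACE}-complete (Theorem~\ref{thm:empty}).
\end{itemize}
Our sets $S$ are explicit but very large. We do not settle the case of a finite set on empty paths.

\subsection{Reduction Strategy}

When $S$ is finite, a move has only local effects, and there are two obstacles. First, only boundedly much information can cross any point of the board. We therefore simulate a machine with a queue, using one head that writes and a second that reads far behind it. The heads cannot see each other, so each holds an additive share of the state of the machine. A move that misrepresents the state can be challenged, and the challenge is settled by one head walking to the other.

Second, the players may move anywhere at any time, while a machine runs in order. We enforce the order with a gadget of constant size, which gives every premature move a nimber too large to matter.

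The result is a periodic graph. We write it on a path by giving its vertices positions with distinct differences. This last device is familiar; Codenotti, Gerace, and Vigna \cite{CGV} used it for cliques in circulant graphs.

\subsection{Outline}

Section~\ref{sec:queue} introduces the games from which we reduce. Section~\ref{sec:strip} simulates them on a strip with a prescribed order of play, and Section~\ref{sec:guard} removes the prescription. Section~\ref{sec:finite} treats finite sets $S$, and Section~\ref{sec:empty} treats empty paths. We end with open problems.

\section{Queue games}\label{sec:queue}

\begin{definition}
A \emph{queue game} $\G$ has a finite set $Q$ of states, an initial state $q_0$, a finite alphabet containing a blank $\#$, and sets of \emph{push rules} and \emph{pop rules}. Each rule is a triple $(q,\gamma,q')$ of a state, a letter, and a state $q'\ne q$. Play starts in state $q_0$ with the queue $\#^6$. A move in state $q$ applies a rule $(q,\gamma,q')$ and enters state $q'$. A push appends $\gamma$ to the queue. A pop requires $\gamma$ to be the first letter, and deletes it. We require that no sequence of moves leaves fewer than three letters in the queue.

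For $N\ge7$, the game $\G(N)$ allows at most $N-6$ pushes in total, so that at most $N$ letters ever enter the queue. It is impartial, and a player who cannot move loses.
\end{definition}

The next lemma rests on the usual simulation of a tape by a queue. We use the theorem of Chandra, Kozen, and Stockmeyer \cite{CKS} that alternating polynomial time is \cclass{PSPACE} and alternating exponential time is \cclass{EXPSPACE}.

\begin{lemma}\label{lem:queue}
\leavevmode
\begin{enumerate}
\item[(a)] For some $\G$, it is \cclass{PSPACE}-hard to find the outcome of the position of $\G(N)$ reached by a given sequence of moves, where $N$ is a multiple of $16$ given in unary.
\item[(b)] For some $\G$, it is \cclass{EXPSPACE}-hard to find the outcome of $\G(N)$, where $N$ is a multiple of $16$ given in binary.
\item[(c)] From a Turing machine one can compute a queue game $\G$ with the following property. If the machine never halts on the blank tape, the first player wins $\G(N)$ for every $N$. If it halts, she loses for all large $N$.
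\end{enumerate}
\end{lemma}

\begin{proof}
All three games proceed in \emph{rounds}, and the state records whose turn it is. A round that starts with $\ell\ge6$ letters consists of one pop, then $\ell-1$ repetitions of a pop and a push, then two pushes. It rewrites the queue with one letter of look-ahead and lengthens it by one. The end of the word is marked, except in the first round, where the states count to six.

A round has $2\ell+1$ moves, so the first player begins the odd rounds and the second player begins the even ones. The player who begins a round chooses a bit by choosing between two pop rules, and the other moves are forced. Using separate tracks, a round can perform one step of a one-tape Turing machine that depends on this bit, increase a binary counter of the rounds, and test two tracks for equality. The machine can obtain a bit from either player by waiting at most one round. After a round we can \emph{declare} either player the winner: if it is the winner's turn, we provide one pop into a state with no rules, and otherwise we provide no move.

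Whenever the first player is due to push during a round, we also let her pop into a state whose only rule is a push into a state with no rules. This extra move wins if no push remains and loses otherwise. So running out of pushes during a round is always a loss for the second player, and the extra move has no other effect. The queue always has at least three letters.

For (a), let the players' bits write an input in a self-delimiting code. Then run a polynomial-time alternating machine for a \cclass{PSPACE}-complete language, with the first player making the existential choices, and declare her the winner if it accepts and the loser if it rejects. Given an input, take the moves that write it and a polynomially large $N$ for which the pushes cannot run out.

For (b), padding gives an \cclass{EXPSPACE}-complete language $\mathcal L$ of binary words $x$ that is decided by a one-tape alternating machine in time $O(2^{|x|})$. Let $t(x)$ be the number with binary expansion $1\,x\,1^{|x|+5}$. Then $t$ is injective, $t(x)>4^{|x|}$, and $32$ divides $t(x)+1$. Put
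\[
N(x)=6+7+\cdots+(6+t(x))=\tfrac12\,(t(x)+1)(t(x)+12).
\]
This is a multiple of $16$, and the pushes of $\G(N(x))$ suffice for exactly $t(x)$ rounds.

In the game, the second player writes a number $s$ in binary. The machine checks that $s=t(x')$ for some $x'$ and tests whether $x'\in\mathcal L$, with the second player making the existential choices. If either test fails, the first player is declared the winner. Otherwise the machine idles until the counter equals $s$. Since $s$ is odd, it is then the second player's turn. His only move is a pop, after which the first player's only rule is a push into a state with no rules.

The second player can win $\G(N(x))$ only by reaching this ending with no push left, which requires $s=t(x)$. So he loses if $x\notin\mathcal L$. If $x\in\mathcal L$ and $x$ is long enough, he wins by writing $t(x)$, since the tests take $O(2^{|x|})<t(x)$ rounds.

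For (c), run the given machine and declare the second player the winner if it halts.
\end{proof}

\section{Construction of the strip}\label{sec:strip}

Fix a queue game $\G$. Identify its states with the elements $2,4,\ldots,2^{|Q|}$ of $\Z_\mu$, where $\mu=2^{|Q|+2}$. A sum of two states determines its summands. Hence, for states $r$ and $q\neq q'$,
\begin{equation}\label{eq:sidon}
r+q'-q\in Q \quad\Longleftrightarrow\quad r=q .
\end{equation}
We will store the state as a sum $a+b$ of two \emph{shares}. A rule $(q,\gamma,q')$ adds $q'-q$ to one share. By \eqref{eq:sidon}, using a rule in the wrong state moves the sum out of $Q$.

We define an infinite graph $H$ with one \emph{column} for each $i\in\Z$. Column $i$ consists of four cliques, called \emph{boxes}. Below, $a,a',b,b',c\in\Z_\mu$ and $\delta,\varepsilon\in\{0,1\}$.
\begin{itemize}
\item $A_i$ contains the \emph{triples} $(a,\gamma,a')$ such that $a'-a=q'-q$ for some push rule $(q,\gamma,q')$.
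\item $B_i$ contains the triples $(b,\gamma,b')$ such that $b'-b=q'-q$ for some pop rule $(q,\gamma,q')$. It also contains all \emph{reports} $[b,\varepsilon]$.
\item $T_i$ contains the \emph{challenges} $\langle a,c,\delta\rangle$ with $a+c\notin Q$.
\item $C_i$ contains a copy of every report.
\end{itemize}
A challenge claims that the other share equals $c$. The \emph{verdict} of $\langle a,c,\delta\rangle$ and $[b,\varepsilon]$ is $\delta$ if $b=c$, and is $\delta+\varepsilon \bmod 2$ if $b\ne c$. The edges between boxes are as follows.
\begin{enumerate}
\item A triple in $A_i$ is adjacent to the vertices of $A_{i+1}\cup T_i$ whose first entry differs from its last entry. A triple in $B_i$ is adjacent to the vertices of $B_{i+1}$ whose first entry differs from its last entry.
\item Triples in $A_i$ and $B_i$ with different letters are adjacent.
\item A report in $B_i$ is adjacent to all of $B_{i+1}\cup C_i$ except for its own two copies.
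\item Every vertex of $T_i\cup C_i$ is adjacent to every vertex of $A_{i+1}\cup B_{i+1}$.
\item A challenge in $T_i$ and a report in $C_i$ are adjacent if their verdict is $0$.
\end{enumerate}
We call $A_i$ the \emph{parent} of $A_{i+1}$ and $T_i$, and $B_i$ the parent of $B_{i+1}$ and $C_i$. These boxes are in turn their \emph{children}.

The graph $H(N)$ consists of columns $1,\ldots,N$, with the following vertices deleted to encode the start of the game: all of $A_1,\ldots,A_6$, $T_1,\ldots,T_5$, and $C_1,\ldots,C_5$; the vertices of $A_7\cup T_6$ with first entry other than $q_0$; the vertices of $B_1$ with first entry other than $0$; and the triples in $B_1,\ldots,B_6$ with letter other than $\#$.

\begin{definition}
The \emph{ordered game} is \ruleset{Node-Kayles} on $H(N)$ with the additional rule that a box may be played only after its parent has been played. The boxes $A_1,\ldots,A_6$ and $B_0$ count as played from the start.
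\end{definition}

If $A_i$ and $B_j$ are the last boxes played in their rows, then by (4) every legal move lies in $A_{i+1}\cup T_i\cup B_{j+1}\cup C_j$. So the number of legal moves never exceeds the size of a column.

We record a play of $\G(N)$ in the ordered game, starting from the shares $a=q_0$ and $b=0$. A push by $(q,\gamma,q')$ is recorded as $(a,\gamma,a+q'-q)$ in the next box of row $A$. A pop is recorded as $(b,\gamma,b+q'-q)$ in the next box of row $B$. In each case the last entry is the new share. Positions that arise in this way are called \emph{honest}. In an honest position the state is $a+b$, the queue consists of the letters in columns $j+1,\ldots,i$ of row $A$ (blanks in the first six columns), and $i-j\geq3$.

\begin{lemma}\label{lem:strip}
An honest position has the same outcome as the position of $\G(N)$ that it records.
\end{lemma}

\begin{proof}
We first describe the endgame. Suppose that a challenge has been played in $T_i$ and that the last box played in row $B$ is $B_k$, with a report and with $k\le i$. Then $A_{i+1}$, $B_{i+1}$, and all $C_l$ with $l<i$ have been emptied. The report must be copied to $B_{k+1},\ldots,B_i$, and it can then be copied to $C_i$ exactly when the verdict is $1$. So
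\begin{equation}\label{eq:end}
\text{the number of remaining moves is } i-k+\text{verdict}.
\end{equation}

Now consider an honest position. The box $C_j$ is empty, so a move is a challenge, a report, or a triple. By \eqref{eq:sidon} and (2), the triples that keep the sum of the shares in $Q$ are exactly the records of the legal moves of $\G(N)$. We show that every other move leads to an $\Np$-position. The lemma then follows by induction.

\emph{A challenge $\langle a,c,\delta\rangle$.} Since $a+b\in Q$, we have $c\ne b$. The opponent reports $[b,\varepsilon]$ in $B_{j+1}$. The choice of $\varepsilon$ controls the verdict, so the opponent can make the number in \eqref{eq:end} even.

\emph{A report $[b,\varepsilon]$.} The opponent challenges in $T_i$, using any $c$ with $a+c\notin Q$, and chooses $\delta$ to make the number in \eqref{eq:end} even.

\emph{A triple that moves the sum out of $Q$.} Let $i,j,a,b$ now denote the values after this move, so that $a+b\notin Q$ and $i-j\ge2$. The opponent plays the challenge $\langle a,b,\delta\rangle$ in $T_i$, with $i-(j+1)+\delta$ odd. We claim that this is a $\Pp$-position. The only legal moves are in $B_{j+1}$. A report there has verdict $\delta$ and leaves an odd number of moves. A triple there changes the share to some $b'\ne b$. The challenger then reports $[b',\varepsilon]$ in $B_{j+2}$, which is possible because $j+2\le i$, and chooses $\varepsilon$ to leave an even number of moves.
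\end{proof}

\section{Construction of the guard gadget}\label{sec:guard}

Let $K$ be a power of two that exceeds the size of a column of $H$. We need a graph $W$ whose options have exactly the nimbers $0,\ldots,K-1$. Recall that the \emph{join} of two graphs adds all edges between them; its options are the options of the two graphs. Start from the graph with no vertices. If the options of $G$ have exactly the nimbers $0,\ldots,j-1$, then those of $G$ plus an isolated vertex include $j$ and are all at most $j$. So the join of these two graphs has options with exactly the nimbers $0,\ldots,j$. After $K$ steps we obtain $W$.

\begin{definition}
The \emph{guard} of a box $d$ consists of two disjoint copies $W_d$ and $W_d'$ of $W$. Every vertex of both copies is adjacent to every vertex in the parent and the children of $d$. In addition, every vertex of $W'_d$ is adjacent to every vertex of $d$.
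\end{definition}

The two copies cancel each other, and both disappear when the parent of $d$ is played. A premature move in $d$ removes only one of them.

Let $X$ be $H$ together with the guards of all boxes, where a guard belongs to the column of its box. The graph $X$ is invariant under shifting the columns, and its edges join equal or consecutive columns. Let $X(N)$ be the subgraph induced by $H(N)$ and the guards in columns $1,\ldots,N$, other than those of $A_1,\ldots,A_7$, $T_1,\ldots,T_6$, and $B_1$. Thus $X(N)$ is obtained from columns $1,\ldots,N$ of $X$ by deleting a fixed set $Y$ that lies in the first seven columns.

Consider a position of the ordered game. Let $U$ be any subset of its remaining vertices. Let $F$ be a finite set of boxes such that a box meeting $U$ belongs to $F$ exactly when its parent has not been played. We call the subgraph of $X$ induced by $U$ and the guards of the boxes in $F$ a \emph{tidy graph} for this position.

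\begin{lemma}\label{lem:guard}
The nimber of a tidy graph equals the nimber of the ordered game continued on the vertices of $U$ alone. In particular, it is less than $K$.
\end{lemma}

\begin{proof}
A nimber is at most the number of options, so the second statement follows from the first. We prove the first by induction on the number of vertices of the tidy graph. There are three kinds of moves.

\emph{A move in a box $d\notin F$.} These are precisely the legal moves of the ordered game on $U$. The move deletes the guards of the children of $d$, and the guard of the parent of $d$ if it is present. That parent has been played and does not meet $U$. So the result is a tidy graph for the next position of the ordered game, and by induction it has the correct nimber.

\emph{A move in the guard of a box $d\in F$.} Consider a reply in the other copy of $W$. The two moves together delete $d$, its parent, and its children. What remains is the disjoint union of an option of the first copy, an option of the second copy, and a smaller tidy graph for the same position of the ordered game.

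\emph{A move in a box $d\in F$.} This deletes $d$, $W_d'$, the guards of the parent and the children of $d$, and possibly further vertices of $U$. Consider a reply in $W_d$. It deletes the parent and the children of $d$, so every box that has lost its guard is now empty. What remains is the disjoint union of an option of $W_d$ and a smaller tidy graph for the same position of the ordered game.

In the last two cases, the reply can give its copy of $W$ any nimber less than $K$. The other summands have nimbers less than $K$ that do not depend on the reply. Since $K$ is a power of two, the replies achieve every total from $0$ to $K-1$. Hence each move of the last two kinds leads to a position of nimber at least $K$. There are fewer than $K$ moves of the first kind, so they alone determine the nimber.
\end{proof}

\begin{corollary}\label{cor:X}
\leavevmode
\begin{enumerate}
\item[(a)] The graph $X(N)$ has the same outcome as $\G(N)$. This remains true after any sequence of moves in $\G(N)$, if their records are played in $X(N)$.
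\item[(b)] Any finite set of consecutive columns of $X$ induces a graph of nimber $0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The graphs in (a) are tidy, with $U$ the set of all remaining vertices, so Lemmas~\ref{lem:strip} and~\ref{lem:guard} apply. For (b), shift the columns into the range $8,\ldots,N$ for a large $N$. They form a tidy graph for the initial position, and the ordered game has no legal move in them.
\end{proof}

\section{Finite $S$ on partially filled paths}\label{sec:finite}

Divide $X$ into \emph{blocks}, where block $k$ consists of columns $8k-7,\ldots,8k$. Let $L$ be the vertex set of block $1$, so that $Y\subsetneq L$. We call the elements of $L$ \emph{labels} and write $(v,k)$ for the copy of $v$ in block $k$. Two copies of the same label are never adjacent. For distinct labels $u$ and $v$, the vertices $(u,0)$ and $(v,k)$ are adjacent for at most one $k$, and that $k$ lies in $\{-1,0,1\}$.

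In this section and the next, we enlarge $L$ to a finite set $\Lambda$ of labels and assign distinct powers of four $p(v)$ to the labels $v\in\Lambda$. Let $w$ be the largest of these powers, and let $M>3w$. A \emph{step} is a residue modulo $M$ of the form $p(t)-p(t')$ with $t\ne t'$.

\begin{lemma}\label{lem:steps}
Let $u$ and $v$ be distinct labels, and work modulo $M$.
\begin{enumerate}
\item[(a)] A step is non-zero and determines the pair $(t,t')$.
\item[(b)] If $z-p(u)$ and $z-p(v)$ are steps, then $z\equiv p(t)$ or $z\equiv p(u)+p(v)-p(t)$ for some $t\notin\{u,v\}$.
\item[(c)] If $t,t'\notin\{u,v\}$, then the difference between $p(t)$ and $p(u)+p(v)-p(t')$ is neither zero nor a step.
\end{enumerate}
\end{lemma}

\begin{proof}
A sum of at most three values of $p$ is less than $M$, and its digits in base four determine the multiset of summands. This gives (a).

For (b), write $z\equiv p(u)+p(t)-p(t')\equiv p(v)+p(s)-p(s')$ with $t\neq t'$ and $s\ne s'$. Then $\{u,t,s'\}=\{v,s,t'\}$ as multisets. If $u=t'$, then $z\equiv p(t)$. Otherwise $u=s$, so $t=v$ and $z\equiv p(u)+p(v)-p(t')$. In both cases the label is not $u$ or $v$, since steps are non-zero.

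A failure of (c) would give $\{t,t',s'\}=\{u,v,s\}$ for some labels $s$ and $s'$, possibly equal. This is impossible, because the left side has two entries outside $\{u,v\}$.
\end{proof}

We write a position on a path as a word with one letter for each vertex, recording whether it is empty or occupied.

\begin{proposition}\label{prop:finite}
From a queue game one can compute a finite set $S$ and words $\mathbf u$ and $\mathbf v$ with the following property. For every $m\geq1$, the position $\mathbf u\mathbf v^{m-1}$ of \Dist{S} is legal, and the conflict graph on its available vertices is isomorphic to $X(8m)$.
\end{proposition}

\begin{proof}
Let $\Lambda=L\cup\{\alpha,\beta,\sigma,\sigma'\}$. Let $J$ be the graph on $\Lambda$ consisting of block $1$ of $X$ and the edges from $\sigma$ to $\sigma'$ and to every label in $Y$. Put $M=5w$ and
\begin{align*}
S={}&\bigl(\{1,\ldots,3w\}\setminus\{|p(u)-p(v)| : u\ne v \text{ are not adjacent in } J\}\bigr)\\
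&\cup\{M+p(v)-p(u) : (u,0)\text{ is adjacent to }(v,1)\text{ in }X\}.
\end{align*}
Divide $P_{mM}$ into $m$ segments of length $M$, and in each segment give the label $v$ to vertex number $2w+p(v)$. Place pieces on $\alpha,\beta,\sigma$ in the first segment and on $\alpha,\beta,\sigma'$ in all others. This defines $\mathbf u$ and $\mathbf v$.

Two labelled vertices are at distance less than $w$ if they share a segment, between $4w$ and $6w$ if their segments are consecutive, and more than $9w$ otherwise. By Lemma~\ref{lem:steps}(a), those in one segment conflict exactly when their labels are adjacent in $J$. Those in different segments conflict exactly when they correspond to adjacent vertices of $X$. In particular, the position is legal, and the available labelled vertices form $X(8m)$.

It remains to see that every available vertex is labelled. Such a vertex is within distance $3w$ of all three pieces in its segment, so it differs from each of them by a step. Apply Lemma~\ref{lem:steps}(b) with $\alpha$ and $\beta$. The third piece excludes the second alternative, by Lemma~\ref{lem:steps}(c).
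\end{proof}

\begin{theorem}\label{thm:pspace}
There is a finite set $S$ such that \Dist{S} is \cclass{PSPACE}-complete on legal positions on paths.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:finite} to the game of Lemma~\ref{lem:queue}(a). Given $N$ and a sequence of moves, take $m=N/8$ and add pieces to $\mathbf u\mathbf v^{m-1}$ on the records of these moves. This takes polynomial time, and it preserves the outcome by Corollary~\ref{cor:X}(a).
\end{proof}

A graph has \emph{bandwidth} at most $b$ if its vertices can be listed so that adjacent vertices are at most $b$ places apart.

\begin{corollary}\label{cor:band}
There is a constant $b$ such that \ruleset{Node-Kayles} is \cclass{PSPACE}-complete on graphs of bandwidth at most $b$.
\end{corollary}

\begin{proof}
The conflict graph on the available vertices in Theorem~\ref{thm:pspace} has bandwidth at most $\max S$.
\end{proof}

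The reduction from \ruleset{Node-Kayles} in \cite[Section 5]{BHHH} replaces each edge by a gadget of fixed size, which keeps the bandwidth bounded. So each game treated there, in which one of the two sets is $\{1,\ldots,r\}$ with $r\geq2$ and the other has maximum $r$, is also \cclass{PSPACE}-complete on partially coloured graphs of bounded bandwidth.

\begin{theorem}\label{thm:periodic}
\leavevmode
\begin{enumerate}
\item[(a)] There are a finite set $S$ and words $\mathbf u,\mathbf v$ such that all positions $\mathbf u\mathbf v^{m-1}$ of \Dist{S} are legal, and finding their outcome from $m$, given in binary, is \cclass{EXPSPACE}-complete.
\item[(b)] Given a finite set $S$ and words $\mathbf u,\mathbf v$ for which these positions are legal, it is undecidable whether the first player wins $\mathbf u\mathbf v^{m-1}$ for every $m\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:finite} and Corollary~\ref{cor:X}(a) with parts (b) and (c) of Lemma~\ref{lem:queue}. The problem in (a) lies in \cclass{EXPSPACE} because the board has exponential size.
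\end{proof}

\section{Ultimately periodic $S$ on empty paths}\label{sec:empty}

On an empty path, the players must set up the labels themselves. We will arrange that the first two pieces determine a copy of $X$ along the whole path, and that every other opening is a mistake.

For distinct labels $u$ and $v$ we specify a set $E(u,v)\subseteq\Z$, always with $E(v,u)=-E(u,v)$. It lists the numbers of blocks by which pieces with these labels may be separated. We say that $u$ and $v$ are \emph{linked} if this set is not empty. Sets not mentioned below are empty.
\begin{itemize}
\item For $u,v\in L$, let $E(u,v)$ be the set of $k$ such that $(u,0)$ is not adjacent to $(v,k)$ in $X$.
\item Add labels $\alpha$ and $\beta$ with $E(\alpha,\beta)=\{0\}$. For $v\in L$, let $E(\alpha,v)=\Z\setminus\{0\}$. Let $E(\beta,v)=\Z\setminus\{1\}$ for $v\in Y$, and $E(\beta,v)=\Z$ for $v\in L\setminus Y$.
\item Add labels $\rho_1,\rho_2,\rho_3,\pi$, with $E=\{0\}$ for each pair of them.
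\item Call the pairs $\{\alpha,\beta\}$ and $\{\rho_1,\rho_2\}$ \emph{special}. For every other pair $\{u,v\}$ linked so far, add a \emph{private} label $t_{uv}$, linked only to $u$ and $v$. If $E(u,v)$ is $\{0\}$ or $\Z\setminus\{0\}$, let $E(u,t_{uv})=E(v,t_{uv})=E(u,v)$. Otherwise let both sets be $\Z$.
\end{itemize}
We call $\{u,v,t_{uv}\}$ a \emph{triangle}. Every linked pair is special or lies in a triangle.

Choose $p$ so that $p(\pi)=w$ is its largest value. All other values are at most $h=w/4$. Put $M=10w$. Let $S$ consist of the positive integers that are neither multiples of $M$ nor of the form
\[
|kM+p(v)-p(u)| \qquad\text{with } u\neq v \text{ and } k\in E(u,v).
\]
Each set $E(u,v)$ is finite or cofinite, so $S$ is ultimately periodic.

Suppose that there are pieces at $x$ and $y$ with $y-x\equiv p(v)-p(u) \pmod M$, where $u\ne v$. They define two \emph{charts}, which place the label $t$ with \emph{index} $k$ at the following integers:
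\[
\text{direct: } x+kM+p(t)-p(u),\qquad\quad \text{mirrored: } x-kM-p(t)+p(v).
\]
The integers labelled $u$ or $v$ belong to both charts, with the two labels exchanged. Lemma~\ref{lem:steps} gives three facts.
\begin{enumerate}
\item[(C1)] In either chart, distinct vertices $(t,k)$ and $(t',k')$ are compatible exactly when $t=t'$ or $k'-k\in E(t,t')$.
\item[(C2)] Every vertex compatible with both $x$ and $y$ lies in a chart.
\item[(C3)] Vertices from different charts with labels outside $\{u,v\}$ conflict.
\end{enumerate}
Note also that if none of $t,u,v$ is $\pi$, then $(t,k)$ is at distance less than $h$ from $x+kM$ in the direct chart, and from $x-kM$ in the mirrored chart.

\begin{proposition}\label{prop:empty}
Let $m\ge3$ be odd and let $n=(m-1)M+5w$. Then \Dist{S} on the empty path $P_n$ has the same outcome as $X(8(m-1))$.
\end{proposition}

\begin{proof}
Write $X^*=X(8(m-1))$, and let $x$ and $y$ be the first two moves. We start with the two special openings. In each, $y$ has index $0$ in both charts, and by (C1) no further piece can have the label of $x$ or $y$.

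\emph{The opening $|y-x|=|p(\alpha)-p(\beta)|$ with $x\le 2w$.} The labels linked to both $\alpha$ and $\beta$ are those of $L$. The piece labelled $\alpha$ excludes index $0$, and the piece labelled $\beta$ excludes the vertices $(v,1)$ with $v\in Y$. The non-zero indices that occur on the path are $1,\ldots,m-1$ in the direct chart and $-1,\ldots,-(m-1)$ in the mirrored chart, and each of these blocks occurs in full. So the available vertices form the join of $X^*$ with a set of consecutive columns of $X$. By Corollary~\ref{cor:X}(b), those columns offer no winning move. Hence the position has the same outcome as $X^*$.

\emph{The opening $|y-x|=|p(\rho_1)-p(\rho_2)|$.} The only vertices that can be available are $(\rho_3,0)$ and $(\pi,0)$ in the two charts. All four are within distance $w$ of $x$. If they all lie on the path, then exactly two more moves will be made, so this is a $\Pp$-position. If $x=h$, then the mirrored $(\rho_3,0)$ lies on the path, but the mirrored $(\pi,0)$ is at most $x-3h<1$. Playing the former ends the game, so this is an $\Np$-position.

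Suppose that $X^*$ is a $\Pp$-position. If $2w<x\le n-2w$, the second player wins with the second opening. Otherwise we may reflect the path so that $x\le 2w$, and he wins with the first opening.

Suppose now that $X^*$ is an $\Np$-position. The first player plays $x=h$. We have shown that she wins after either special opening. There are three other kinds of reply.

\emph{Case 1: $y-x=p(v)-p(u)$, where $u$ and $v$ lie in a triangle whose sets $E$ are all $\{0\}$.} The third label of the triangle, with index $0$, gives one integer in each chart. These two integers are symmetric about $(x+y)/2$ and within distance $w$ of $x$, so the larger lies on the path. She plays there. By (C2) and (C3), any further piece would lie in the same chart. One of the three pieces has a private label, so the further piece would have a label in the triangle, and by (C1) it would have index $0$. Thus no move remains.

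\emph{Case 2: $y-x\equiv p(v)-p(u)\pmod M$, where $u$ and $v$ lie in a triangle whose sets $E$ are cofinite.} This triangle does not contain $\pi$. Since $x=h$, each of its three labels occurs on the path in the direct chart with exactly the indices $0,\ldots,m-1$. The conflict graph on these $3m$ vertices depends on the set $E$ of the two non-private labels:
\begin{center}
\begin{tabular}{c|l|c}
$E$ & conflict graph & components\\ \hline
$\Z$ & $3m$ isolated vertices & $3m$\\
$\Z\setminus\{0\}$ & $m$ disjoint cliques of size three & $m$\\
$\Z\setminus\{1\}$ or $\Z\setminus\{-1\}$ & $m-1$ disjoint edges, $m+2$ isolated vertices & $2m+1$
\end{tabular}
\end{center}
In every case it is a disjoint union of an odd number of cliques. Each label meets $m\ge3$ of the cliques, so she can play a vertex with the third label. As in Case~1, all further pieces then lie among these $3m$ vertices. The game ends with one piece in each clique, so she makes the last move.

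\emph{Case 3: $y\equiv x\pmod M$.} Choose $v\in L\setminus Y$ and put $t=t_{\beta v}$. All three sets $E$ of the triangle $\{\beta,v,t\}$ are $\Z$. She plays $z=x+p(t)-p(\beta)$, which lies on the path and is compatible with $x$ and $y$. Use the charts of $x$ and $z$. By (C1)--(C3), all pieces of the final position lie in one chart and have labels in this triangle. In either chart the path has $3m$ vertices with these labels, and they are pairwise compatible. So the game ends with $3m$ pieces, and again she makes the last move.
\end{proof}

\begin{theorem}\label{thm:empty}
There is an ultimately periodic set $S$ such that finding the outcome of \Dist{S} on the empty path $P_n$, given $n$ in binary, is \cclass{EXPSPACE}-complete. In particular, this outcome is not an ultimately periodic function of $n$, and it cannot be computed in time polynomial in $\log n$.
\end{theorem}

\begin{proof}
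Use the game $\G$ of Lemma~\ref{lem:queue}(b). If $N$ is a positive multiple of $16$, then $m=N/8+1$ is odd and at least $3$. By Proposition~\ref{prop:empty} and Corollary~\ref{cor:X}(a), the path with $n=NM/8+5w$ vertices has the same outcome as $\G(N)$. Membership in \cclass{EXPSPACE} follows as in Theorem~\ref{thm:periodic}. The last sentence holds because $\cclass{P}\ne\cclass{EXPSPACE}$ and ultimately periodic sets lie in \cclass{P}.
\end{proof}

\section{Conclusion and Future Work}

A fixed impartial distance game can be as hard on a path as on any graph. It can even be hard when the position is described by its length alone. For this we needed a periodic pattern that extends along the whole path, supplied by the pieces in Theorem~\ref{thm:periodic} and by the rules in Theorem~\ref{thm:empty}. We do not know whether both sources can be removed at once.

\begin{openProblem}
Is there a finite set $S$ for which the outcome of \Dist{S} on the empty path $P_n$ is not ultimately periodic in $n$?
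\end{openProblem}

With a single forbidden distance, the conflict graph on a path is a disjoint union of paths, and the game is easy. Our construction forbids a very large number of distances.

\begin{openProblem}
What is the smallest size of a set $S$ for which \Dist{S} is \cclass{PSPACE}-complete on paths?
\end{openProblem}

\end{document}
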